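# Matching tail bounds for weighted sums of eigenvalues of complex Wishart matrices with arbitrary covariance, for n > d

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be the data covariance matrix of $n>d$ independent centered complex Gaussian vectors in $\mathbb C^d$ with an arbitrary positive definite covariance $\Sigma$. For every weighted sum of the ordered eigenvalues of $S$, we determine the variance and the exponents of both tails, at every deviation, up to absolute constants. The answer depends on $\Sigma$ only through the expected eigenvalues: the exponent is the least logarithmic energy needed to deform the expected spectrum into one that realizes the deviation. We also obtain error bars of the optimal order that are computed from the observed eigenvalues alone. For real Gaussian data with $n\ge d+3$, these results hold when $\Sigma$ is scalar, and for arbitrary $\Sigma$ they hold conditionally on the sample eigenvectors.

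## 1 Introduction

Let $z_1,\dots,z_n$ be independent centered Gaussian vectors in $\mathbb R^d$, or circularly symmetric ones in $\mathbb C^d$, with positive definite covariance $\Sigma$. The data covariance matrix is $S=\frac1n\sum_i z_iz_i^*$, so that $nS$ is a Wishart matrix. Write $\lambda=(\lambda_1\ge\dots\ge\lambda_d)$ for the eigenvalues of $S$, and $m=\mathbb E\lambda$. In principal component analysis (PCA), $\lambda$ is the scree plot, and a sum of $k$ eigenvalues is the sample variance carried by $k$ components.

For real data with $\Sigma=I$, Johnstone [16] found the Tracy–Widom limit of $\lambda_1$. In the same model, Akama [1] bounded both tails of the sum of any $k$ eigenvalues through the VC dimension of PCA. Those bounds are informative when $n$ is large compared with $(k+1)(d-k+1)$. Akama asked for better concentration inequalities, and for ones that bear on the choice of $k$.

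Sharp estimates are now known for particular eigenvalues of white Wishart matrices and $\beta$-ensembles. They cover the tails of the largest eigenvalue [19, 6], the right tail of the $k$-th largest for fixed $k$ [5], variance and rigidity of single eigenvalues [13, 8], and bulk gaps [24, 15]. For general $\Sigma$, even the order of the fluctuations undergoes phase transitions [2]. Rigidity is known up to a factor $n^\varepsilon$ under regularity conditions on the spectrum [17]. Gaussian concentration applies to every $\Sigma$, but it does not see the repulsion between eigenvalues. We know of no earlier matching upper and lower bounds for general sums of eigenvalues.

We treat three cases, each with a parameter $\alpha\ge1$.

* **(C)** Complex data, arbitrary $\Sigma$, $n\ge d+1$, and $\alpha=n-d$.
* **(R)** Real data, scalar $\Sigma$, $n\ge d+3$, and $\alpha=(n-d-1)/2$. This is the model of [1].
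* **(R′)** Real data, arbitrary $\Sigma$, with $n$ and $\alpha$ as in (R). Here all probabilities and expectations, including $m$, are conditional on the eigenvectors of $S$.

Put $\psi(u)=u-1-\log u$. For $x_1>\dots>x_d>0$, $a\in\mathbb R^d\setminus\{0\}$ and $t\ge0$, define

$$D(x,m)=\sum_{i<j\le d}\psi\Big(\frac{x_i-x_j}{m_i-m_j}\Big)+\alpha\sum_{i\le d}\psi\Big(\frac{x_i}{m_i}\Big),\qquad J_m(a,t)=\inf_{\langle a,x-m\rangle\ge t}D(x,m).$$

Our main result, Theorem 2, says that in each of the three cases

$$\tfrac14e^{-CJ_m(a,t)}\le\mathbb P\big(\langle a,\lambda-m\rangle\ge t\big)\le e^{-\frac23J_m(a,t)},$$

with an absolute constant $C$. Thus one convex program governs single eigenvalues, gaps and arbitrary sums, from the standard deviation out to large deviations. In case (C), no assumption is made on spikes, clusters or critical points of the spectrum. For real data with non-scalar $\Sigma$, we do not prove an unconditional upper bound.

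Several ingredients have been used before. Log-concavity of ordered $\beta$-ensembles is exploited in [7, 15]. Johnston [15] uses convex ordering and the strict concavity of the logarithmic interaction to bound gaps. The Hessian of the logarithmic energy is central in [14]. Log-concavity of Gelfand–Tsetlin volumes is an instance of Okounkov's principle [21], and conditioning on sample singular vectors appears in [12].

Our main step is a two-sided comparison between the covariance matrix and the inverse Hessian *at the mean*. It survives every exponential tilt, and so it can be integrated.

Section 2 collects facts on log-concave measures. Section 3 relates the law of $\lambda$ to the logarithmic energy. Section 4 determines the covariance of $\lambda$, and Section 5 proves the tail bounds and their consequences. Section 6 describes what remains open. Throughout, $c$ and $C$ are positive absolute constants.

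## 2 Log-concave measures

Let $K\subset\mathbb R^d$ be open and convex. Let $X$ have a log-concave density $e^{-V}$, positive on $K$ and zero elsewhere. We use Prékopa's theorem [22], that marginals of log-concave functions are log-concave, and the following standard facts.

**Proposition 1** (Brascamp–Lieb [9]). *Suppose that $H$ is smooth on $K$, $\nabla^2H$ is positive definite, and $V-H$ is convex. Then*
$$\operatorname{Var}\langle a,X\rangle\le\mathbb E\langle a,\nabla^2H(X)^{-1}a\rangle .$$

**Proposition 2** ([25]; see also [15, §3.1]). *Let $T$ and $G$ be positive random variables with equal finite means. If the law of $T$ has a log-concave density with respect to the law of $G$, then $\mathbb Eg(T)\le\mathbb Eg(G)$ for every nonnegative convex $g$ on $(0,\infty)$.*

The Cramér transform of $X$ is
$$\Lambda^*(x)=\sup_\theta\big(\langle\theta,x\rangle-\log\mathbb Ee^{\langle\theta,X\rangle}\big).$$
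An integrable log-concave function decays exponentially, so the set of $\theta$ with $\mathbb Ee^{\langle\theta,X\rangle}<\infty$ is open. The theory of regular exponential families therefore gives the following.

**Proposition 3** ([3, Chapters 8–9]). *For each $x\in K$, exactly one probability density proportional to $e^{\langle\theta,\cdot\rangle-V}$ has mean $x$. The function $\Lambda^*$ is smooth on $K$, and $\nabla^2\Lambda^*(x)$ is the inverse of the covariance matrix of that density. Both $\Lambda^*$ and its gradient vanish at $\mathbb EX$.*

**Proposition 4** ([20, Lemma 5.7]). *If a real random variable $Y$ is log-concave and $\mathbb EY^2\le1$, then $\mathbb P(|Y|>u)\le e^{1-u}$ for all $u>0$.*

## 3 Eigenvalues and the logarithmic energy

From now on $K=\{x\in\mathbb R^d:x_1>\dots>x_d>0\}$. We give every vector $v\in\mathbb R^d$ the extra coordinate $v_{d+1}=0$, and write $v_{ij}=v_i-v_j$. The letter $e$ ranges over the pairs $ij$ with $1\le i<j\le d+1$.

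Fix $\alpha\ge1$. Define symmetric weights by $w_{ij}=1$ for $i,j\le d$, and $w_{i,d+1}=\alpha$. The logarithmic energy and its Hessian $A_x$ are given by

$$H(x)=-\sum_ew_e\log x_e,\qquad A_x[v]=\langle v,A_xv\rangle=\sum_ew_e\frac{v_e^2}{x_e^2}.$$

The dual quadratic form is

$$Q_x(a)=\langle a,A_x^{-1}a\rangle=\sup_{v\ne0}\frac{\langle a,v\rangle^2}{A_x[v]}.\tag{1}$$

The function $D(x,m)=\sum_ew_e\psi(x_e/m_e)$ has Hessian $A_x$ in $x$. It vanishes, together with its gradient, at $x=m$.

We call a probability density $e^{-V}$ on $K$ *admissible* if it satisfies both of the following conditions.

* **(U)** $V-H$ is convex.
* **(L)** $V$ is smooth and $\nabla^2V(x)\preceq2A_x$ on $K$.

Exponential tilting preserves each condition.

**Lemma 1.** *In each of the cases (C), (R) and (R′), the density of $\lambda$ is admissible.*

*Proof.* Put $\Delta(x)=\prod_{i<j\le d}x_{ij}$.

For real data, $S$ has density proportional to $(\det S)^\alpha\exp(-\frac n2\operatorname{tr}\Sigma^{-1}S)$. The Jacobian of the spectral decomposition is proportional to $\Delta$. Given the eigenvectors $o_1,\dots,o_d$, we therefore have
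$$V(x)=H(x)+\frac n2\sum_i\langle o_i,\Sigma^{-1}o_i\rangle x_i+\text{const}.$$
This is admissible. If $\Sigma$ is scalar, it does not depend on the eigenvectors.

For complex data, we may take $\Sigma$ diagonal. The density of $\lambda$ is proportional to
$$\Delta(x)^2\prod_ix_i^{\,n-d}\;F(x),\qquad F(x)=\mathbb E\exp(-n\operatorname{tr}\Sigma^{-1}M),$$
where $M=U\operatorname{diag}(x)U^*$ and $U$ is a Haar unitary matrix. Thus $V=H-\log\Delta-\log F+\text{const}$. The function $F$ is smooth, and it is log-convex by Hölder's inequality. Since $\nabla^2(-\log\Delta)\preceq A_x$, condition (L) holds.

For (U), we must show that $\Delta F$ is log-concave. Let $y^{(k)}$ be the spectrum of the leading $k\times k$ block of $M$, so that $y^{(d)}=x$. By [4], the array $y=(y^{(1)},\dots,y^{(d-1)})$ is uniformly distributed on the polytope defined by the interlacing inequalities. The volume of this polytope is a constant times $\Delta(x)$. Moreover, $M_{kk}=\sum_iy_i^{(k)}-\sum_iy_i^{(k-1)}$. Hence, for a linear function $\ell$,
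$$\Delta(x)F(x)=\text{const}\cdot\int\mathbf 1\{(x,y)\text{ interlaces}\}\,e^{\ell(x,y)}\,dy .$$
The interlacing inequalities are linear in $(x,y)$, so Prékopa's theorem applies. ∎

## 4 Covariance of the ordered eigenvalues

**Theorem 1.** *Let $X$ have an admissible density with mean $m$. For every $a\in\mathbb R^d$,*
$$c\,Q_m(a)\le\tfrac16\,\mathbb EQ_X(a)\le\operatorname{Var}\langle a,X\rangle\le\mathbb EQ_X(a)\le\tfrac32\,Q_m(a).$$
*The last two inequalities need only (U).*

To bound $Q_m$ for a sum of eigenvalues, take nested sets $B_k\subset\dots\subset B_r\subset\{1,\dots,d\}$ with $|B_j|=j$. Let $b_j$ be the element of $B_j\setminus B_{j-1}$. Telescoping the averages of $v$ over these sets gives

$$\frac1k\sum_{i\in B_k}v_i=\sum_{j=k+1}^r\ \sum_{l\in B_{j-1}}\frac{v_l-v_{b_j}}{j(j-1)}+\frac1r\sum_{l\in B_r}v_{l,d+1}.\tag{2}$$

No pair occurs twice on the right. The Cauchy–Schwarz inequality and (1) then yield the following.

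**Corollary 1.** *Assume (C), (R) or (R′), and let $\rho_j$ be the diameter of $\{m_i:i\in B_j\}$. Then*
$$\operatorname{Var}\sum_{i\in B_k}\lambda_i\le\frac{3k^2}2\Big(\sum_{j=k+1}^r\frac{\rho_j^2}{j^2(j-1)}+\frac1{\alpha r^2}\sum_{l\in B_r}m_l^2\Big).$$

The choice $r=k$ ignores repulsion and gives $\frac3{2\alpha}\sum_{i\in B_k}m_i^2$. If $\rho_j\le\delta j^{2/3}$, as at a square-root edge, the first sum contributes $O(\delta^2k^{4/3})$ to the bound. If $\rho_j\le\delta j$, as in the bulk, it contributes $O(\delta^2k^2\log(r/k))$.

The lower bound is the harder half of Theorem 1. The Cramér–Rao inequality does not give it, because $\mathbb EA_X$ can be infinite, as it is in case (R). We use instead a vector field that slows down near collisions (Lemma 3). We then show that near collisions cost only a constant factor (Lemma 4).

**Lemma 2.** *Assume (U), and put $T=X_{ij}/m_{ij}$ with $i<j\le d+1$. Then*
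$$\mathbb ET^2\le\tfrac32,\qquad\mathbb ET^{10}\le C,\qquad\mathbb P(T\le s)\le6s^2\quad(s>0).$$
*If $j\ge i+2$, then also $\mathbb ET^{-2}\le\frac92$ and $\mathbb ET^{-5/2}\le C$.*

*Proof.* We always have $A_x[v]\ge(v_{ij}/x_{ij})^2$. If $j\ge i+2$, then $v_{ij}/x_{ij}$ is a convex combination of $v_{i,i+1}/x_{i,i+1}$ and $v_{i+1,j}/x_{i+1,j}$. In that case $A_x[v]\ge2(v_{ij}/x_{ij})^2$.

It follows that $e^{-V(x)}x_{ij}^{-p}$ is log-concave for $p=1$, and also for $p=2$ when $j\ge i+2$. By Prékopa's theorem, the density of $T$ is $t^p$ times a log-concave function. Proposition 2 compares $T$ with a gamma variable of shape $p+1$ and mean $1$, and this gives all the moment bounds. With $p=1$ and $g(t)=(2-t/s)_+$, it also gives
$$\mathbb P(T\le s)\le\int_0^{2s}(2-t/s)\,4t\,dt\le6s^2.\qquad∎$$

**Lemma 3.** *If $X$ has an admissible density, then $\mathbb EQ_X(a)\le6\operatorname{Var}\langle a,X\rangle$.*

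*Proof.* For a smooth vector field $\eta$ with compact support in $K$, put $\eta^*=\langle\nabla V,\eta\rangle-\operatorname{div}\eta$. Write $\eta'$ for its Jacobian matrix. Integration by parts gives
$$\mathbb E\eta^*=0,\qquad\mathbb E[\langle a,X\rangle\eta^*]=\mathbb E\langle a,\eta\rangle,\qquad\mathbb E(\eta^*)^2=\mathbb E\big[\langle\eta,\nabla^2V\eta\rangle+\operatorname{tr}(\eta'^2)\big].$$
By Cauchy–Schwarz and (L),
$$(\mathbb E\langle a,\eta\rangle)^2\le\operatorname{Var}\langle a,X\rangle\cdot\mathbb E\big[2A_X[\eta]+\operatorname{tr}(\eta'^2)\big].\tag{3}$$

Consider the field $\xi(x)=A_x^{-1}a$. Write $Q=Q_x(a)$ and $u_e=\xi_e/x_e$, so that
$$\langle a,\xi\rangle=A_x[\xi]=\sum_ew_eu_e^2=Q.$$
Define vectors $f_e$ by $\langle f_e,v\rangle=\sqrt{w_e}\,v_e/x_e$. Then $A_x=\sum_ef_ef_e^\top$, and the matrix $\Pi_{ee'}=\langle f_e,A_x^{-1}f_{e'}\rangle$ is an orthogonal projection.

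Differentiating $A_x\xi=a$ gives $\xi'=2A_x^{-1}\sum_eu_ef_ef_e^\top$. As in the analysis of logarithmic barriers [18], we obtain
$$\operatorname{tr}(\xi'^2)=4\sum_{e,e'}u_eu_{e'}\Pi_{ee'}^2\le4\sum_eu_e^2\,\Pi_{ee}\le4Q,\qquad A_x[\xi'\xi]\le4\sum_ew_eu_e^4\le4Q^2 .$$

It remains to cut off $\xi$. The function $\phi=(1+\sum_e\log^2x_e)^{1/2}$ has compact sublevel sets in $K$, and it satisfies $\langle\nabla\phi,v\rangle^2\le A_x[v]$. Let $\chi_R=\chi(\phi/R)$, where $\chi:\mathbb R\to[0,1]$ is smooth, compactly supported and equal to $1$ near $0$. For $\eta=\chi_R\xi$ and $R\ge1$,
$$\operatorname{tr}(\eta'^2)=\chi_R^2\operatorname{tr}(\xi'^2)+2\chi_R\langle\nabla\chi_R,\xi'\xi\rangle+\langle\nabla\chi_R,\xi\rangle^2\le(4+C/R)\,Q .$$
Since $Q_x(a)\le\sum_ia_i^2x_i^2$, the expectation $\mathbb EQ_X(a)$ is finite. Letting $R\to\infty$ in (3) proves the lemma. ∎

**Lemma 4.** *Assume (U). For $a\ne0$ and $0<\varepsilon\le1$,*
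$$\mathbb P\big(Q_X(a)\le\varepsilon\,Q_m(a)\big)\le C\varepsilon\log(e/\varepsilon).$$

*Proof.* Normalize $a$ so that $Q_m(a)=1$, and put $v=A_m^{-1}a$. Then $\langle a,v\rangle=A_m[v]=1$. We modify $v$ to obtain a test vector for $Q_X(a)$ in (1).

*Step 1: merging close pairs.* For $1\le l\le d$, put $g_l=X_{l,l+1}$ and $s_l=v_{l,l+1}$. Set $g_0=g_{d+1}=\infty$. Call $l$ *tight* if
$$g_l<\varepsilon m_{l,l+1}\quad\text{and}\quad g_l<\min(g_{l-1},g_{l+1}).$$
Let $h_l=s_l$ if $l$ is tight, and $h_l=0$ otherwise. Put $y=v-h$. Two consecutive indices cannot both be tight, so $y_l=y_{l+1}$ for every tight $l$.

For $j\le d+1$ with $j\notin\{l,l+1\}$, put $R_{lj}=\max(|X_{lj}|,|X_{l+1,j}|)$. This equals $X_{lj}$ if $j>l+1$, and $X_{j,l+1}$ if $j<l$. In both cases the two indices differ by at least $2$, so all of Lemma 2 applies to $R_{lj}$. Its mean is $r_{lj}=\max(|m_{lj}|,|m_{l+1,j}|)$. Also,
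$$R_{lj}\le2|X_{lj}|\quad\text{whenever $l$ is tight},\tag{4}$$
because for $j<l$ we then have $g_l<g_{l-1}\le X_{jl}$.

Define
$$\kappa_l=\frac{w_{l,l+1}}{m_{l,l+1}^2}+\sum_{j\notin\{l,l+1\}}\frac{w_{lj}}{r_{lj}^2}.$$
For $j\notin\{l,l+1\}$ we have $w_{lj}\le w_{l+1,j}$ and $s_l=v_{lj}-v_{l+1,j}$. Therefore
$$\frac{w_{lj}s_l^2}{r_{lj}^2}\le2w_{lj}\frac{v_{lj}^2}{m_{lj}^2}+2w_{l+1,j}\frac{v_{l+1,j}^2}{m_{l+1,j}^2}.$$
Summing over $l$ and $j$ gives
$$\sum_l\kappa_ls_l^2\le9A_m[v]=9.\tag{5}$$

*Step 2: the energy of $y$.* The pairs $(l,l+1)$ with $l$ tight contribute nothing to $A_X[y]$. Let $\sum'$ denote the sum over all other pairs. Using $y_{ij}^2\le2v_{ij}^2+4h_i^2+4h_j^2$ and (4), we get
$$A_X[y]\le2{\sum_e}'\,w_e\frac{v_e^2}{X_e^2}+16\sum_ls_l^2\sum_{j\notin\{l,l+1\}}\frac{w_{lj}}{R_{lj}^2}.$$
By Lemma 2 and (5), the second term has expectation at most $C$. So has the part of the first term that comes from non-adjacent pairs.

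Consider an adjacent pair $(l,l+1)$ with $l$ not tight. Either $g_l\ge\varepsilon m_{l,l+1}$, or $g_l\ge\frac12(g_l+g_{l'})$ for some $l'=l\pm1$ in $\{1,\dots,d\}$. The sum $g_l+g_{l'}$ is a non-adjacent difference whose mean is at least $m_{l,l+1}$. Lemma 2 therefore gives
$$m_{l,l+1}^2\,\mathbb E\big[g_l^{-2};\ l\text{ not tight}\big]\le\Big(1+\int_1^{\varepsilon^{-2}}\frac{6\,du}u\Big)+2\cdot4\cdot\frac92 .$$
We conclude that
$$\mathbb EA_X[y]\le C\log(e/\varepsilon).\tag{6}$$

*Step 3: the linear term.* Let $p_l$ be the probability that $l$ is tight. Lemma 2 gives $p_l\le6\varepsilon^2$. For $j\notin\{l,l+1\}$, inequality (4), Hölder's inequality and Lemma 2 give
$$p_l\le4\,\mathbb E\frac{X_{lj}^2}{R_{lj}^2}\le4\big(\mathbb EX_{lj}^{10}\big)^{1/5}\big(\mathbb ER_{lj}^{-5/2}\big)^{4/5}\le C\,\frac{m_{lj}^2}{r_{lj}^2}.$$
Let $\gamma_l=\sum_{j\ne l}w_{lj}/m_{lj}^2$ be the $l$-th diagonal entry of $A_m$. The last display shows that $p_l\gamma_l\le C\kappa_l$, and hence $p_l^2\gamma_l\le C\varepsilon^2\kappa_l$.

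Since $A_m\preceq2\operatorname{diag}(\gamma_l)$, we have $\sum_la_l^2/\gamma_l\le2Q_m(a)=2$. By (5),
$$\mathbb E|\langle a,h\rangle|\le\sum_lp_l|a_ls_l|\le\Big(\sum_l\frac{a_l^2}{\gamma_l}\Big)^{1/2}\Big(\sum_lp_l^2\gamma_ls_l^2\Big)^{1/2}\le C\varepsilon.\tag{7}$$

If $|\langle a,h\rangle|\le\frac12$ and $A_X[y]<\frac1{4\varepsilon}$, then (1) gives $Q_X(a)>\varepsilon$. Markov's inequality, with (6) and (7), finishes the proof. ∎

*Proof of Theorem 1.* The first inequality follows from Lemma 4 with a small absolute $\varepsilon$. The second is Lemma 3, and the third is Proposition 1.

For the fourth, put $v=A_m^{-1}a$. For every $y$ we have $\langle a,y\rangle=\sum_ew_ev_ey_e/m_e^2$. By Cauchy–Schwarz and (1),
$$Q_x(a)\le\sum_ew_e\frac{v_e^2}{m_e^2}\cdot\frac{x_e^2}{m_e^2}.$$
Lemma 2 now gives $\mathbb EQ_X(a)\le\frac32A_m[v]=\frac32Q_m(a)$. ∎

## 5 The two-sided concentration inequalities

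**Theorem 2.** *Assume (C), (R) or (R′), and let $m=\mathbb E\lambda$. For every $a\ne0$ and $t\ge0$,*
$$\tfrac14\exp\big(-CJ_m(a,t)\big)\le\mathbb P\Big(\sum_ia_i(\lambda_i-m_i)\ge t\Big)\le\exp\big(-\tfrac23J_m(a,t)\big),$$
*where the infimum of the empty set is $\infty$. Moreover, for every convex Borel set $B\subset K$,*
$$\mathbb P(\lambda\in B)\le\exp\Big(-\tfrac23\inf_{x\in B}D(x,m)\Big).$$

Taking $a=\pm\mathbf 1_I$ gives the right and left tails of the sum over any set $I$ of eigenvalues.

*Proof.* By Lemma 1, it suffices to treat a random vector $X$ with an admissible density.

Fix $x\in K$. The tilt of $X$ that has mean $x$ is admissible. By Theorem 1, its covariance matrix lies between $cA_x^{-1}$ and $\frac32A_x^{-1}$. Proposition 3 then gives
$$\tfrac23A_x\preceq\nabla^2\Lambda^*(x)\preceq CA_x\qquad\text{for all }x\in K.$$
(This view of $\Lambda^*$ as a barrier is that of [11].) Both $\Lambda^*$ and $D(\cdot,m)$ vanish to first order at $m$. Integrating twice along the segment from $m$ to $x$, we obtain
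$$\tfrac23D(x,m)\le\Lambda^*(x)\le CD(x,m).\tag{8}$$

For the upper bound, suppose that $\mathbb P(X\in B)>0$. The point $x_B=\mathbb E[X\mid X\in B]$ lies in $B$. By Jensen's inequality,
$$\mathbb Ee^{\langle\theta,X\rangle}\ge\mathbb P(X\in B)\,e^{\langle\theta,x_B\rangle}\quad\text{for every }\theta.$$
Hence $\mathbb P(X\in B)\le e^{-\Lambda^*(x_B)}$, and (8) applies. This half of the proof uses only (U).

For the lower bound, we compare $\Lambda^*$ with half-space probabilities, as Brazitikos and Chasapis do [10]. Let $Y=\langle a,X\rangle$ and $\Phi(s)=\mathbb P(Y\ge s)$. Take any $x\in K$ with $\langle a,x-m\rangle\ge t$, and put $s=\langle a,x\rangle$.

By Prékopa's theorem, $-\log\Phi$ is convex. It is finite near $s$, so it has a subgradient $\theta$ at $s$. Since $\Phi(Y)$ is uniform on $(0,1)$,
$$2=\mathbb E\,\Phi(Y)^{-1/2}\ge\Phi(s)^{-1/2}\,\mathbb Ee^{\theta(Y-s)/2}\ge\Phi(s)^{-1/2}e^{-\Lambda^*(x)}.$$
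Therefore
$$\mathbb P(\langle a,X-m\rangle\ge t)\ge\Phi(s)\ge\tfrac14e^{-2\Lambda^*(x)}.$$
Apply (8) and optimize over $x$. ∎

The theorem applies directly to the choice of the number $\hat k$ of components. The cumulative percentage rule takes the least $k$ with $\lambda_1+\dots+\lambda_k\ge\tau\operatorname{tr}S$. Kaiser's rule counts the eigenvalues above $\operatorname{tr}S/d$. For both rules, the event $\{\hat k\le k\}$ and its complement are half-spaces in $\lambda$. In the three cases, Theorem 2 therefore gives matching bounds for both tails of $\hat k$.

To evaluate the exponent, one needs the expected spacings only up to constant factors. Suppose that $m'\in K$ and $m_{i,i+1}\le Lm'_{i,i+1}$ for all $i\le d$. For $x\in K$, put $x'=m'+(x-m)/L$. Each ratio $x'_e/m'_e$ lies between $1$ and $x_e/m_e$. Thus $x'\in K$, and
$$J_{m'}(a,t/L)\le J_m(a,t).$$

At the scale of the standard deviation, one observed spectrum can replace $m$.

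**Corollary 2.** *Assume (C), (R) or (R′). For $a\ne0$ and $s\ge2$,*
$$\mathbb P\Big(|\langle a,\lambda-m\rangle|>s\sqrt{Q_\lambda(a)}\Big)\le\frac{C\log^3s}{s^2},\qquad\mathbb EQ_\lambda(a)\le6\operatorname{Var}\langle a,\lambda\rangle .$$

So the error bar $\sqrt{Q_\lambda(a)}$ is valid without knowledge of $\Sigma$, and its mean square has the order of the true variance. Computing it takes one $d\times d$ linear solve.

*Proof.* The second statement is part of Theorem 1. For the first, put $u=2\log s$ and $\varepsilon=3u^2/(2s^2)$, which is less than $1$. On the event $Q_\lambda(a)>\varepsilon Q_m(a)$, Theorem 1 gives $s^2Q_\lambda(a)\ge u^2\operatorname{Var}\langle a,\lambda\rangle$. By Proposition 4 and Lemma 4, the probability in question is at most $e^{1-u}+C\varepsilon\log(e/\varepsilon)$. ∎

Because the spacings add up to $m_1$, we also get an explicit rigidity bound with no regularity assumption on $\Sigma$.

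**Corollary 3.** *Let the data be complex, with arbitrary $\Sigma$ and $n\ge2d$. Let $0<\varepsilon<1$ and $\delta=2m_1/(\varepsilon d)$. For all but at most $\varepsilon d$ indices $i$, and all integers $1\le k\le\min(i,d+1-i)$,*
$$\mathbb P\big(|\lambda_i-m_i|\ge2k\delta\big)\le2\exp\Big(-\frac{k^2}{6\log(ed/k)}\Big).$$

Since $m_1\le C\|\Sigma\|$, most eigenvalues fluctuate on a scale of at most $\|\Sigma\|\sqrt{\log d}/d$, up to a factor depending on $\varepsilon$. This order is attained when $\Sigma=I$ and $n$ is proportional to $d$ [23].

*Proof.* Call $i$ *good* if $|m_j-m_i|\le\delta|j-i|$ for all $j\le d$. Take the least $i$ for which this fails with some $j>i$. Remove the indices $i,\dots,j-1$, which number fewer than $(m_i-m_j)/\delta$, and repeat from $j$. At most $m_1/\delta$ indices are removed. The same argument handles failures with $j<i$. Hence all but $\varepsilon d$ indices are good.

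Let $i$ be good and $x\in K$. Put $h=x-m$, and suppose that $h_i\ge2k\delta$. Since $x$ is ordered, $h_j\ge k\delta$ on $B_k=\{i-k+1,\dots,i\}$. Extend $B_k$ through intervals $B_j$ up to $B_d=\{1,\dots,d\}$. The diameter of $m$ on $B_j$ is at most $(j-1)\delta$.

By (2), the average of $h$ over $B_k$ equals $\sum_eq_eh_e/m_e$, for coefficients $q_e$ as follows. The $j-1$ pairs used at stage $j$ have $|q_e|\le\delta/j$. The pairs $(l,d+1)$ have $q_e=m_l/d\le\delta$. All other coefficients vanish. Put $L=\log(ed/k)$. Since $\alpha\ge d$,
$$\sum_e\frac{q_e^2}{w_e}\le\delta^2L,\qquad\frac{|q_e|}{w_e}\le\frac\delta k .$$
We use the inequality $\psi(1+u)\ge yu-y^2$, valid for $u>-1$ and $|y|\le\frac12$. Apply it with $u=h_e/m_e$ and $y=\theta q_e/w_e$, where $\theta=k/(2\delta L)$. This gives
$$D(x,m)\ge\theta k\delta-\theta^2\delta^2L=\frac{k^2}{4L}.$$
Theorem 2 now bounds the right tail. For the left tail, use $B_k=\{i,\dots,i+k-1\}$ and $-\theta$. ∎

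When $n\le d$, the upper bounds remain valid for the differences of the nonzero eigenvalues.

**Corollary 4.** *Let the data be complex, with arbitrary $\Sigma$ and $2\le n\le d$. Then the upper bounds of Theorems 1 and 2 hold for $X=(\lambda_i-\lambda_n)_{i<n}$, in dimension $n-1$ and with $\alpha=1$.*

*Proof.* Write $\Delta_k$ for the Vandermonde product in $k$ variables. The nonzero eigenvalues have density proportional to $\Delta_n(x)G(x)$, where
$$G(x)=\Delta_n(x)\prod_ix_i^{\,d-n}\,F(x,0,\dots,0).$$
Fix a strictly decreasing positive vector $y\in\mathbb R^{d-n}$. As $\varepsilon\downarrow0$, the function $\Delta_d(x,\varepsilon y)F(x,\varepsilon y)/\Delta_{d-n}(\varepsilon y)$ tends to $G(x)$. So $G$ is log-concave, by the proof of Lemma 1.

In the variables $x_i-x_n$, the factor $\Delta_n(x)$ is $e^{-H}$ with $\alpha=1$. Integrating out $x_n$ and applying Prékopa's theorem shows that $X$ satisfies (U). ∎

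## 6 Future work: real data and higher dimension

For real data with arbitrary $\Sigma$ and $n\ge d+3$, the law of total variance and Theorem 1 give the unconditional bound
$$\operatorname{Var}\langle a,\lambda\rangle\ge\tfrac16\,\mathbb EQ_\lambda(a).$$
We have not proved the reverse inequality. Let $F_{\mathbb R}$ be the analogue of $F$ for the orthogonal group. The unconditional density is proportional to $e^{-H}F_{\mathbb R}$, and the log-convex factor $F_{\mathbb R}$ cancels part of the convexity of $H$. Is there an absolute $\kappa<1$ for which $\Delta^\kappa F_{\mathbb R}$ is always log-concave? This would be the real counterpart of the Gelfand–Tsetlin step in Lemma 1.

For $n<d$, the expected spectrum need not determine the fluctuations. With one complex observation, $\lambda_1$ has mean $\operatorname{tr}\Sigma$ and variance $\operatorname{tr}\Sigma^2$. A two-sided theorem in that range must therefore use more information about $\Sigma$.

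## References

1. Y. Akama, manuscript on the VC dimension of PCA and tail probabilities for sums of eigenvalues of the data covariance matrix.
2. J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, *Ann. Probab.* 33 (2005).
3. O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.
4. Yu. Baryshnikov, GUEs and queues, *Probab. Theory Related Fields* 119 (2001).
5. J. Baslingker, Optimal upper tail estimates for the edge eigenvalues of β-ensembles, arXiv:2610.11239.
6. J. Baslingker, R. Basu, S. Bhattacharjee, M. Krishnapur, Optimal tail estimates in β-ensembles and applications to last passage percolation, arXiv:2405.12215.
7. J. Baslingker, M. Krishnapur, M. Madiman, Log-concavity in one-dimensional Coulomb gases and related ensembles, arXiv:2412.15116.
8. P. Bourgade, K. Mody, M. Pain, Optimal local law and central limit theorem for β-ensembles, arXiv:2103.06841.
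9. H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).
10. S. Brazitikos, G. Chasapis, Sharp estimates for the Cramér transform of log-concave measures and geometric applications, arXiv:2405.07253.
11. S. Bubeck, R. Eldan, The entropic barrier: a simple and optimal universal self-concordant barrier, *COLT*, 2015.
12. Y. Choi, J. Taylor, R. Tibshirani, Selecting the number of principal components, *Ann. Statist.* 45 (2017).
13. S. Dallaporta, Eigenvalue variance bounds for covariance matrices, arXiv:1309.6265.
14. L. Erdős, H.-T. Yau, Gap universality of generalized Wigner and β-ensembles, *J. Eur. Math. Soc.* 17 (2015).
15. S. G. G. Johnston, Log-concavity and concentration bounds for β-ensemble gaps, arXiv:2601.04869.
16. I. M. Johnstone, On the distribution of the largest eigenvalue in principal components analysis, *Ann. Statist.* 29 (2001).
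17. A. Knowles, J. Yin, Anisotropic local laws for random matrices, *Probab. Theory Related Fields* 169 (2017).
18. A. Laddha, Y. T. Lee, S. Vempala, Strong self-concordance and sampling, *STOC*, 2020.
19. M. Ledoux, B. Rider, Small deviations for beta ensembles, *Electron. J. Probab.* 15 (2010).
20. L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007).
21. A. Okounkov, Brunn–Minkowski inequality for multiplicities, *Invent. Math.* 125 (1996).
22. A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973).
23. Z. Su, Gaussian fluctuations in complex sample covariance matrices, *Electron. J. Probab.* 11 (2006).
24. T. Tao, On the distribution of eigenvalues of GUE and its minors at fixed index, arXiv:2412.10889.
25. W. Whitt, Uniform conditional variability ordering of probability distributions, *J. Appl. Probab.* 22 (1985).
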